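\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}

\title{Depth Improves Every Algebraic Convergence Rate\\ of the ReLU Network Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that whenever ReLU networks of a fixed depth, with $N$ parameters of moderate magnitude, approximate a function at the rate $N^{-\alpha}$, deeper ReLU networks approximate the same function at the rate $N^{-(1+c)\alpha}$. The constant $c>0$ depends on the fixed depth, but not on the function, the dimension or the connectivity. For one hidden layer and H\"older continuous functions the exponent doubles, and the factor two is optimal.
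\end{abstract}

\section{Introduction}

For which functions is a deep network more accurate than a shallow one with the same number of parameters? \citet{telgarsky} and \citet{eldan} constructed examples, and \citet{poggio} treated functions with a compositional structure. \citet{ewang} pointed out that such results are hard to apply to a general function, whose distance from the special class is unknown. They exhibited a much wider class: for analytic functions of $d$ variables, networks of width $d+4$ and depth $L$ converge like $\exp(-cL^{1/(2d)})$. See \citet{osz} and \citet{lai} for later developments. On balls of H\"older and Sobolev spaces, very deep networks attain twice the exponent of networks of bounded depth \citep{yarotsky18,yz,lu,siegel}. These last results compare worst cases. They give no improvement for a member of the ball on which bounded depth already does much better than in the worst case.

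A comparison that holds for every function calls for simulating one network by another. \citet{ewang} rearranged a network with one hidden layer into a deep narrow one, and so transferred Barron's rate to deep networks. \citet{daubechies} showed that in one dimension deep networks reproduce free-knot linear splines with a comparable number of parameters. \citet{vardi} approximated any fully connected network by a narrow one, increasing the number of parameters by the depth and by logarithmic factors. Thus depth never does much harm. \citet{shen} proved that for every univariate function a second hidden layer doubles the exponent in terms of the width, and left the multivariate case open. As the number of parameters is then the square of the width, this saves no parameters either.

We show that depth gives a strict improvement, with no assumption on the structure of the function. Our contributions are as follows.
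\begin{enumerate}
\item Every network of bounded depth, however it is connected, can be approximated by one with $\lambda$ times fewer parameters, apart from an additive term. This term and the new depth are polynomial in $\lambda$, the dimension and the number of digits of precision (Theorem~\ref{thm:main}). Consequently every algebraic rate attained at bounded depth is improved by a fixed factor in the exponent (Corollary~\ref{cor:rate}).
\item For one hidden layer with $n$ units and unrestricted weights, a network of width $d+\OO(1)$ and depth about $\sqrt n$ suffices (Theorem~\ref{thm:shallow}). The exponent therefore doubles for each H\"older continuous function, in any dimension. No larger factor is possible in general.
\end{enumerate}

The first result requires the weights of the given network to be at most $\exp(N^{o(1)})$, where $N$ is the number of parameters. Its gain in the exponent decreases quickly with the given depth, and we do not determine the best gain for two or more hidden layers. As in the results on H\"older balls quoted above, the new weights carry many digits. We show at the end that this cannot be avoided. We make no claim about training.

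\section{The setting of the problem}

We first define networks, together with a simple kind of integer program that a network can execute. The following conventions are used throughout.
\begin{enumerate}
\item Logarithms and digits are binary, $\one(\cdot)$ is the indicator of a condition, and $v\bmod M$ lies in $[0,M)$.
\item The norm $\|\cdot\|_\infty$ is taken over $[-1,1]^d$, and $\dist(f,\mathcal F)=\inf_{g\in\mathcal F}\|f-g\|_\infty$. The maximum norm of a vector is $|\cdot|_\infty$.
\item Constants in $\OO(\cdot)$ depend at most on the fixed depth of the network or circuit that is being simulated.
\end{enumerate}

\begin{defn}
A \emph{network} with input $\bx\in\mathbb R^d$ is a list of \emph{units}, each of which is $\ReLU$ of an affine function of $\bx$ and the earlier units. Here $\ReLU(z)=\max(z,0)$. An output is an affine function of $\bx$ and the units. The weights and biases are called \emph{coefficients}, and the \emph{size} is the number of units plus the number of nonzero coefficients. Inputs have \emph{level} $0$, and the level of a unit is the least positive integer exceeding the levels of all variables that enter it with a nonzero weight. The \emph{depth} is the largest level.
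\end{defn}

This includes fully connected networks, sparse networks and networks with skip connections.

\begin{defn}
A \emph{program} is a list of integer variables. Each is an input or is obtained from earlier variables by one of the operations
\begin{equation}
u=av+a'v'+a'',\qquad u=\beta v,\qquad u=\one(v\ge0).\label{eq:ops}
\end{equation}
Here $a,a',a''$ are integer constants, and $\beta$ is a variable that takes only the values $0$ and $1$. The \emph{cost} is the number of operations, and the \emph{depth} is the length of the longest chain of dependent operations. The \emph{height} is at most $H$ if all constants lie in $[-2^H,2^H]$. The \emph{memory} is the largest number of variables that, at some point of the list, have been defined and are still needed.
\end{defn}

\begin{prop}\label{prop:compile}
Consider a program of cost $T$, depth $L\ge1$ and height at most $H$, where $H\ge1$, whose inputs are bounded by $2^H$. All its variables are bounded by $A=2^{(H+2)(L+1)}$. It is executed exactly by a network of size $\OO(T)$ and depth $\OO(L)$ with coefficients bounded by $2^{\OO(HL)}$. If its memory is $w$, it is also executed by $T$ consecutive layers of $\OO(w)$ units.
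\end{prop}

\begin{proof}
If the arguments of an operation are bounded by $X\ge1$, its result is bounded by $2^{H+2}X$. This gives the first claim. The result of each operation is a difference of two units, because
\begin{gather*}
u=\ReLU(u)-\ReLU(-u),\qquad \one(v\ge0)=\ReLU(v+1)-\ReLU(v),\\
\beta v=\ReLU(v+A\beta-A)-\ReLU(-v+A\beta-A).
\end{gather*}
For the last claim, perform one operation per layer and carry the variables that are still needed by the first identity.
\end{proof}

The next statement is the bit extraction technique of \citet{bmm}, written as long division.

\begin{prop}\label{prop:div}
Let $M,r\ge1$ be integer constants and let $v$ be a variable with $|v|\le2^rM$. Then $\lfloor v/M\rfloor$ and $v\bmod M$ can be computed with cost $\OO(r)$, height $\OO(r+\log M)$ and memory $\OO(1)$.
\end{prop}

\begin{proof}
Add $2^rM$ to $v$ and start the quotient at $-2^r$. For $t=r+1,r,\dots,0$, compute $\beta=\one(v-2^tM\ge0)$, subtract $2^tM\beta$ from $v$, and add $2^t\beta$ to the quotient.
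\end{proof}

Programs will evaluate functions on a grid. For an integer $q\ge1$ let
\[
\mathcal G_q=\{0,1,\dots,2^{q+1}\}^d,\qquad \bxi(\bmm)=2^{-q}\bmm-(1,\dots,1)\in[-1,1]^d\quad(\bmm\in\mathcal G_q).
\]
We specify $\bmm$ by its $d(q+2)$ digits. To pass from the grid to the cube we use shifted roundings, a device found in various forms in \citet{yarotsky18}, \citet{lu} and \citet{siegel}.

\begin{prop}\label{prop:grid}
Let $f$ be continuous with $\|f\|_\infty\le A$, where $A\ge1$. Let $\Phi$ be a network of size $N$ and depth $L$, with coefficients bounded by $B\ge1$, whose inputs are the digits of $\bmm\in\mathcal G_q$. Assume that $|\Phi(\bmm)-f(\bx)|\le\delta$ whenever $\bx\in[-1,1]^d$ and $|\bxi(\bmm)-\bx|_\infty\le2^{-q}$.
\begin{enumerate}
\item There is a network $\hat f$ of size $\OO(dN+d^2q)$ and depth $\OO(L+q+d)$, with coefficients bounded by $(2^qdAB)^{\OO(1)}$, such that $\|f-\hat f\|_\infty\le\delta$.
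\item For each probability measure $\mu$ on $[-1,1]^d$ and $0<\gamma\le1$, there is a network $\hat f$ of size $\OO(N+dq)$ and depth $\OO(L+q)$, with coefficients bounded by $(2^qdAB/\gamma)^{\OO(1)}$, such that $\|f-\hat f\|_{L^2(\mu)}\le\delta+\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
For $\theta\in[0,1)$ put $z_i=2^q(x_i+1)+\theta$ and $m_i=\lfloor z_i\rfloor$. Then $\bmm\in\mathcal G_q$ and $|\bxi(\bmm)-\bx|_\infty\le2^{-q}$. Let $\rho_i$ be the distance from $z_i$ to $\mathbb Z$. It is computed exactly by starting from $z=z_i$ and replacing $z$ by $\min(z,2^t-z)$ for $t=q+2,\dots,0$.

Fix $\eta>0$. Starting again from $z=z_i$, compute for $t=q+1,\dots,0$
\[
\beta_t=\min\{1,\ReLU((z-2^t)/\eta)\},\qquad z\leftarrow z-2^t\beta_t .
\]
If $\rho_i\ge\eta$, the $\beta_t$ are the digits of $m_i$. Feed these numbers to $\Phi$, truncate the result to $[-A,A]$, and call it $F_\theta(\bx)$. Then $|F_\theta(\bx)-f(\bx)|\le\delta$ whenever all $\rho_i\ge\eta$. The network $F_\theta$ has size $\OO(N+dq)$ and depth $\OO(L+q)$.

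For the first part let $\eta=1/(4d+4)$, let $\theta$ range over $\{0,1,\dots,d\}/(d+1)$, and set
\[
P_\theta=\sum_{i=1}^d\ReLU(2-\rho_i/\eta),\qquad \hat f=\max_\theta\,(F_\theta-2AP_\theta).
\]
If some $\rho_i<\eta$, then $P_\theta\ge1$ and $F_\theta-2AP_\theta\le-A\le f$. Hence $\hat f\le f+\delta$. For given $\bx$ and $i$, at most one of the $d+1$ shifts has $\rho_i<2\eta$. Some shift therefore has $P_\theta=0$, and $\hat f\ge f-\delta$.

For the second part let $\eta=\gamma^2/(8dA^2)$. Averaging over $\theta\in[0,1)$ gives a shift for which the set where some $\rho_i<\eta$ has $\mu$-measure at most $2d\eta$. For this shift, $\|f-F_\theta\|_{L^2(\mu)}^2\le\delta^2+8dA^2\eta=\delta^2+\gamma^2$.
\end{proof}

Large coefficients can be removed by homogeneity, as in \citet{vardi}.

\begin{prop}\label{prop:scale}
Let $H,L\ge1$ be integers. A function given by a network of size $N$ and depth $L$ with coefficients bounded by $2^H$ is also given by a network of size $\OO(N+HL)$ and depth $\OO(HL)$ with coefficients in $[-2,2]$.
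\end{prop}

\begin{proof}
Multiply the value of each unit of level $l$ by $2^{-Hl}$, and the output by $2^{-H(L+1)}$. All coefficients then lie in $[-1,1]$. Pass the positive and the negative part of the new output through $H(L+1)$ units $z\mapsto\ReLU(2z)$ each, and subtract.
\end{proof}

Our main result is the following.

\begin{thm}\label{thm:main}
For each $k\ge1$ there is a constant $C=C(k)\ge1$ with the following property. Let $g$ be a network on $[-1,1]^d$ of depth at most $k$ and size at most $N$, with coefficients bounded by $B$, where $N,B\ge1$. Let $\lambda\ge1$, $0<\varepsilon\le1$ and $b=\lceil\log(4dNB/\varepsilon)\rceil$.
\begin{enumerate}
\item There is a network $\hat g$ such that $\|g-\hat g\|_\infty\le\varepsilon$ and
\begin{equation}
\mathrm{size}(\hat g)\le\frac N\lambda+(\lambda db)^C,\qquad\mathrm{depth}(\hat g)\le(\lambda db)^C.\label{eq:main}
\end{equation}
\item For each probability measure $\mu$ on $[-1,1]^d$ there is a network $\hat g$ such that $\|g-\hat g\|_{L^2(\mu)}\le\varepsilon$ and
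\begin{equation}
\mathrm{size}(\hat g)\le\frac N\lambda+d(\lambda b)^C,\qquad\mathrm{depth}(\hat g)\le(\lambda b)^C.\label{eq:main2}
\end{equation}
\end{enumerate}
In both cases the coefficients of $\hat g$ lie in $[-2,2]$.
\end{thm}

The second part remains useful in high dimension. If $b=N^{o(1)}$, it saves a power of $N$ as soon as $N\ge d^{1+\delta}$ for a fixed $\delta>0$.

\section{Proof}

The residues of one integer modulo $R$ primes behave like $R$ independent numbers. By the Chinese remainder theorem, a single linear operation can act on each of them with different coefficients, so it can do the work of $R$ connections. There are two difficulties. An operation in \eqref{eq:ops} cannot multiply two such integers; it can only multiply one by a bit, which is the same for all residues. Also, recovering a bit from the residues is expensive. We therefore recover only the values of gates with many inputs, of which there are few, and route each residue to the bit by which it has to be multiplied. The remaining gates are expanded as polynomials in their inputs.

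Several of the tools come from other fields. Parallel computation on residues is used in homomorphic encryption \citep{smart}, where \citet{ghs} combined it with permutation networks. They move data between residues. Here the data move between integers, and each residue has its own switch settings, as in a universal circuit \citep{valiant}. The evaluation of a formula with multiplications by inputs only is in the spirit of \citet{benor}.

We start by replacing the given network with a Boolean circuit.

\begin{defn}
A \emph{counting gate} of \emph{fan-in} $s\ge0$ receives bits $v_1,\dots,v_s$ and returns a specified digit of $a+v_1+\dots+v_s$, where $0\le a\le2s+1$ is an integer constant. A \emph{counting circuit} of depth $K$ has layers $0,\dots,K$ of \emph{nodes}. Layer $0$ contains the input bits, and layer $l\ge1$ consists of counting gates whose inputs are nodes of layer $l-1$. Every layer also has a \emph{zero node}, with no inputs and value $0$. The outputs are nodes of layer $K$. The \emph{size} is the number of nodes plus the sum of the fan-ins.
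\end{defn}

Constants, the identity and negation are counting gates. So is $\one(v_1+\dots+v_s\ge h)$ for integers $1\le h\le s$: it is the digit of weight $2^t$ of $2^t-h+v_1+\dots+v_s$, where $s<2^t\le2s$. This covers AND, OR and majority. At bounded depth, wires that skip layers can be subdivided by identity gates at the price of a constant factor in size. We use the theorem of \citet{csv} that the digits of a sum of $r$ integers with $r$ digits each are computed by a circuit of AND, OR, NOT and majority gates whose size is $r^{\OO(1)}$ and whose depth is an absolute constant.

\begin{lem}\label{lem:circuit}
In the situation of Theorem~\ref{thm:main}, there are an integer $q=\OO(b)$ and a counting circuit of depth $\OO(1)$ and size at most $(N+d)b^{\OO(1)}$ with the following property. Its inputs are the digits of $\bmm\in\mathcal G_q$, it has $\OO(b)$ outputs, and a fixed linear combination $\tilde g(\bmm)$ of the outputs, with coefficients bounded by $2^{\OO(b)}$, satisfies
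\[
|\tilde g(\bmm)-g(\bx)|\le\varepsilon/2\qquad\text{whenever }\bx\in[-1,1]^d,\ |\bxi(\bmm)-\bx|_\infty\le2^{-q}.
\]
\end{lem}

\begin{proof}
Give the output the level $k+1$. The absolute values of the coefficients of each affine function sum to at most $NB\le2^b$, so the values of level $l$ are bounded by $2^{bl}$ on the cube. Put $h=2^{-q}$. Define $\tilde g(\bmm)$ by running the network on $\bxi(\bmm)$, with every coefficient and the value of every unit rounded toward zero to a multiple of $h$. The same bounds hold for the rounded values. If $e_l$ is the largest difference, up to level $l$, between this computation and the exact one at $\bx$, then
\[
e_0\le h,\qquad e_l\le2^be_{l-1}+2^{bl}h+h .
\]
Thus $e_{k+1}\le(2k+3)2^{b(k+1)}h$, which is at most $\varepsilon/2$ for some $q=\OO(b)$.

Represent the rounded value $y$ of a unit by the digits of $y/h$. A rounded affine function with $s$ arguments, multiplied by $h^{-2}$, has the form $a_0+\sum_ia_i\beta_i$, where the $a_i$ are integers and the $\beta_i$ are the $\OO(sb)$ digits of the arguments. Its absolute value is less than $2^{r-1}$ for some $r=\OO(b)$. It suffices to compute it modulo $2^r$, so we may take $0\le a_i<2^r$. For each $0\le t<r$ let $c_t$ be the sum of those $\beta_i$ for which $a_i$ has the digit $1$ at weight $2^t$. Each of the $\OO(b)$ digits of $c_t$ is one counting gate. The digits of $a_0+\sum_t2^tc_t$ modulo $2^r$ are then obtained in constant depth and size $b^{\OO(1)}$ by the theorem just quoted.

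The digit of weight $2^{r-1}$ equals $1$ exactly when the affine function is negative. To apply $\ReLU$ and round, take the AND of each digit with the negation of this one, and discard the $q$ lowest digits. At the output, $\tilde g$ is the linear combination of the $r$ digits in which the top digit has weight $-2^{r-1}h^2$ and the others have weights $2^th^2$. Summing over the units gives the stated size.
\end{proof}

Until the end of the proof of Lemma~\ref{lem:core}, fix a counting circuit of depth $K$ and size $S\ge2$ with $D\ge1$ inputs. We do not distinguish a node from its value. Fix also primes
\begin{equation}
S<p_1<\dots<p_S\le S^{\OO(1)},\qquad \frac{p_S}{p_1}\le1+\frac1{2S}.\label{eq:primes}
\end{equation}
They exist by Chebyshev's estimates: for some $S\le P\le S^{\OO(1)}$ the interval $(P,2P]$ contains at least $2S^2$ primes, and one of its $2S$ equal parts contains $S$ of them. Given $1\le R\le S$, write $Q=p_1\cdots p_R$. Any prescribed residues modulo $p_1,\dots,p_R$ are those of a constant in $[0,Q)$, and $\log Q=\OO(R\log S)$.

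Because the primes are nearly equal, a sum of residues can be read off without computing the residues separately.

\begin{lem}\label{lem:total}
Let $X$ be a variable with $|X|\le2^r$ and $X\equiv u_j\pmod{p_j}$ for $j\le R$, where the $u_j$ are nonnegative integers with sum $u\le S$. Then $u$ can be computed from $X$ with cost $\OO(r+\log S)$, height $\OO(r+R\log S)$ and memory $\OO(1)$.
\end{lem}

\begin{proof}
The integer $X'=X\sum_{j\le R}Q/p_j$ satisfies $|X'|\le2^rQ$ and
\[
X'\equiv\sum_{j\le R}u_j\frac Q{p_j}\pmod Q .
\]
The right side lies in $[0,Q)$ since $u<p_1$, so it equals $X''=X'\bmod Q$. By \eqref{eq:primes},
\[
\frac{p_SX''}Q=\sum_{j\le R}u_j\frac{p_S}{p_j}\in\Bigl[u,u+\frac12\Bigr].
\]
Hence $u=\lfloor p_SX''/Q\rfloor$. Apply Proposition~\ref{prop:div} twice.
\end{proof}

The main object of the induction is the following.

\begin{defn}
An \emph{array} in layer $l$ is a $G\times R$ matrix $V$ whose entries are nodes of that layer, where $1\le G\le2S$ and $1\le R\le S$. A \emph{multiplier} for $V$ is a program that receives the input bits of the circuit and arbitrary integers $Z_1,\dots,Z_G$, and returns integers $Z'_1,\dots,Z'_G$ with
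\begin{equation}
Z'_i\equiv V_{ij}Z_i\pmod{p_j},\qquad i\le G,\ j\le R.\label{eq:mult}
\end{equation}
For a set $\mathcal H$ of nodes, $V^{\mathcal H}$ is the array obtained by replacing the entries outside $\mathcal H$ with the zero node.
\end{defn}

For a gate $v$ of layer $l\ge1$, let $\pi_tv$ be its $t$-th input, or the zero node of layer $l-1$ if $t$ exceeds its fan-in. We apply $\pi_t$ to arrays entrywise. Put $\kappa=(K+3)\log S$. We call an array $V$ in layer $l$ \emph{balanced} if every array $W=\pi_{t_r}\cdots\pi_{t_1}V$ with $0\le r\le l$ has the following property: a node that occurs $\nu$ times in $W$ occurs at most $2\nu/R+\kappa$ times in any one column. If $V$ is balanced and $l\ge1$, then every $\pi_tV$ is balanced.

\begin{lem}\label{lem:balance}
Every array can be made balanced by permuting the entries within each row.
\end{lem}

\begin{proof}
Choose the permutations independently and uniformly. Fix $t_1,\dots,t_r$, a node and a column. The total number $\nu$ of occurrences of the node in $W$ does not depend on the permutations. The number $X$ of its occurrences in the column is a sum of independent Bernoulli variables, one per row, and has mean $\nu/R$. So $\mathbb E\,2^X\le e^{\nu/R}\le2^{2\nu/R}$, and
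\[
\mathbb P(X>2\nu/R+\kappa)\le2^{-\kappa}=S^{-K-3}.
\]
All maps $\pi_t$ with $t\ge S$ coincide. Thus there are fewer than $S^{K+1}$ sequences to consider, at most $S$ nodes and at most $S$ columns. A union bound completes the proof.
\end{proof}

The next lemma multiplies by nodes whose values are already known. Its cost does not depend on $R$.

\begin{lem}\label{lem:route}
Let $V$ be a balanced $G\times R$ array, and suppose that the values of a set $\mathcal H$ of nodes are available as variables. Then $V^{\mathcal H}$ has a multiplier of cost $\OO((G+|\mathcal H|)\log^2S)$, depth $\OO(\log S)$ and height $\OO(R\log S)$.
\end{lem}

\begin{proof}
For each $w\in\mathcal H$, occurring $\nu_w$ times in $V$, create $\lfloor2\nu_w/R+\kappa\rfloor$ positions with the label $w$. Create also $G$ positions with the label $0$. Since $\sum_w\nu_w\le GR$, there are at most $3G+\kappa|\mathcal H|$ positions. Add positions with the label $0$ until their number is a power of two $P\ge2$, and number them $1,\dots,P$. As $V$ is balanced, for each column $j$ there is a permutation $\sigma_j$ of the positions such that $\sigma_j(i)$ has the label $V^{\mathcal H}_{ij}$ for all $i\le G$.

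The permutation network of \citet{benes} consists of $2\log P-1$ stages, each with $P/2$ switches on fixed disjoint pairs of positions. Every permutation is realized by a suitable choice of the switches that exchange their two entries. Make such a choice for each $\sigma_j$. To each switch assign the constant $e\in[0,Q)$ that is congruent modulo $p_j$ to $1$ if the switch exchanges for $\sigma_j$, and to $0$ otherwise. Let the switch act on integers by
\[
(u,v)\longmapsto\bigl((1-e)u+ev,\ eu+(1-e)v\bigr).
\]
Apply the stages to $(Z_1,\dots,Z_G,0,\dots,0)$. Modulo $p_j$, position $\sigma_j(i)$ now holds $Z_i$. Multiply the integer at each position by the value of its label, which is a bit. Then apply the stages in reverse order. Modulo $p_j$ this undoes $\sigma_j$, so position $i$ holds $V^{\mathcal H}_{ij}Z_i$. The cost is $\OO(P\log P)$, the depth is $\OO(\log P)$, and $\log P=\OO(\log S)$.
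\end{proof}

For gates of small fan-in we can multiply without knowing their values.

\begin{lem}\label{lem:horner}
Let $V$ be a $G\times R$ array in layer $l\ge1$, let $\tau\ge1$ be an integer, and let $\mathcal U$ be the set of gates of that layer with fan-in at most $\tau$. A multiplier for $V^{\mathcal U}$ is obtained from $\tau^2$ calls to multipliers for $\pi_1V,\dots,\pi_\tau V$ and $\OO(G\tau^2)$ further operations. These have height $\OO(R\log S)$, and they add $\OO(\tau^2)$ to the depth and $\OO(G)$ to the memory.
\end{lem}

\begin{proof}
Let $u_{ij}=\sum_{t\le\tau}\pi_tV_{ij}$. If $V_{ij}\in\mathcal U$ has fan-in $s$, its value is a function of $u_{ij}\in\{0,\dots,s\}$. Since $s<p_j$, interpolation gives a polynomial $\phi_{ij}$ of degree at most $\tau$ over $\mathbb Z/p_j\mathbb Z$ with $V_{ij}\equiv\phi_{ij}(u_{ij})$. If $V_{ij}\notin\mathcal U$, let $\phi_{ij}=0$. Choose $c_{i,r}\in[0,Q)$ congruent, for each $j$, to the coefficient of degree $r$ of $\phi_{ij}$.

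Start with $Y_i=c_{i,\tau}Z_i$. For $r=\tau-1,\dots,0$ do the following. For each $t\le\tau$, apply the multiplier for $\pi_tV$ to $(Y_1,\dots,Y_G)$ and call the result $Y^{(t)}$. Accumulate these results and set
\[
Y_i\leftarrow c_{i,r}Z_i+\sum_{t\le\tau}Y^{(t)}_i .
\]
Modulo $p_j$ this is the step $Y_i\leftarrow c_{i,r}Z_i+u_{ij}Y_i$ of Horner's rule. At the end, $Y_i\equiv\phi_{ij}(u_{ij})Z_i\equiv V^{\mathcal U}_{ij}Z_i$.
\end{proof}

We now combine these lemmas in a joint induction on evaluation and multiplication.

\begin{lem}\label{lem:core}
There is a constant $C$, depending only on $K$, such that the following hold for $0\le l\le K$ and all integers $\lambda\ge2\log S$.
\begin{itemize}
\item[$(E_l)$] The values of any set $\mathcal T$ of nodes of layer $l$ can be computed from the input bits with cost at most $S/\lambda+(|\mathcal T|+D)\lambda^C$, and with depth and height at most $\lambda^C$.
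\item[$(M_l)$] Every balanced $G\times R$ array in layer $l$ has a multiplier of cost at most $S/\lambda+(G+D)\lambda^C$, depth at most $\lambda^C$ and height at most $R\lambda^C$.
\end{itemize}
\end{lem}

\begin{proof}
We prove the statements in the order $(E_0),(M_0),(E_1),(M_1),\dots$, each for all $\lambda$ at once. In each step $C\ge2$ denotes an integer that is valid for the earlier statements. It is enough to obtain $\OO(S/\lambda)$ in place of $S/\lambda$ and $\lambda^{\OO(1)}$ in place of $\lambda^C$. Indeed, we can then replace $\lambda$ by a constant multiple of itself and enlarge $C$, using $\lambda\ge2$.

Statement $(E_0)$ is trivial. Statement $(M_0)$ is Lemma~\ref{lem:route}, with $\mathcal H$ the set of inputs.

\emph{Proof of $(E_l)$ for $l\ge1$.} We may assume that $\mathcal T$ is not empty. Let $R=\min(S,\lambda^{C+1})$. For each gate of $\mathcal T$, of fan-in $s$, write its inputs into $\max(1,\lceil s/R\rceil)$ rows of length $R$, and fill the vacant places with the zero node. Together the rows form an array $V$ in layer $l-1$ with
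\[
G\le S/R+|\mathcal T|\le\min\bigl\{2S,\ S\lambda^{-C-1}+1+|\mathcal T|\bigr\}.
\]
By Lemma~\ref{lem:balance} we may assume that $V$ is balanced. Apply the multiplier from $(M_{l-1})$ to $Z_1=\dots=Z_G=1$. This costs at most
\[
S/\lambda+(G+D)\lambda^C\le2S/\lambda+(|\mathcal T|+D+1)\lambda^C .
\]
For each gate of $\mathcal T$, add the outputs belonging to its rows along a binary tree. In total this costs at most $G$ and has depth $\OO(\log S)$.

Let $X$ be the sum belonging to one gate. Modulo $p_j$, it is congruent to the number $u_j$ of ones in column $j$ of the rows of that gate. The total $\sum_ju_j$ is the number of ones among the inputs of the gate, which is at most $S$. The depth and height so far are $\lambda^{\OO(1)}$, so $X$ has $\lambda^{\OO(1)}$ digits by Proposition~\ref{prop:compile}. Lemma~\ref{lem:total} gives $\sum_ju_j$, and two further divisions give the digit that the gate returns. These steps have cost, depth and height $\lambda^{\OO(1)}$ for each gate, and different gates are treated in parallel. This proves $(E_l)$.

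\emph{Proof of $(M_l)$ for $l\ge1$.} Now $C$ is valid for $(E_l)$ and $(M_{l-1})$. Let $V$ be the given array and put $\tau=\lambda^{C+1}$. Split layer $l$ into the set $\mathcal H$ of gates of fan-in greater than $\tau$ and the set $\mathcal U$ of the others. Then $|\mathcal H|\le S/\tau$.

By $(E_l)$, the values of $\mathcal H$ can be computed with cost at most
\[
S/\lambda+(S/\tau+D)\lambda^C=2S/\lambda+D\lambda^C .
\]
That program returns plain bits, so the number of primes it uses internally is unrelated to the present $R$. Lemma~\ref{lem:route} now gives a multiplier for $V^{\mathcal H}$ at the further cost
\[
\OO\bigl((G+S/\tau)\lambda^2\bigr)=\OO(G\lambda^2+S/\lambda).
\]

For $V^{\mathcal U}$ use Lemma~\ref{lem:horner}. The arrays $\pi_tV$ are balanced, and we take their multipliers from $(M_{l-1})$ with the larger parameter $\lambda'=\lambda\tau^2=\lambda^{2C+3}$. The total cost of this part is at most
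\[
\tau^2\Bigl(\frac S{\lambda'}+(G+D)(\lambda')^C\Bigr)+\OO(G\tau^2)\le\frac S\lambda+(G+D)\lambda^{\OO(1)}.
\]
Adding the outputs of the multipliers for $V^{\mathcal H}$ and $V^{\mathcal U}$ gives a multiplier for $V$. It consists of $\lambda^{\OO(1)}$ parts, each of depth $\lambda^{\OO(1)}$ and height $R\lambda^{\OO(1)}$. This proves $(M_l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the circuit of Lemma~\ref{lem:circuit}. Its depth $K$ is bounded in terms of $k$, and
\[
S\le(N+d)b^{\OO(1)},\qquad\log S=\OO(b),\qquad D=\OO(db).
\]
Put $\Lambda=\lceil\lambda db^{C_1}\rceil$ for the first part and $\Lambda=\lceil\lambda b^{C_1}\rceil$ for the second, where $C_1=C_1(k)$ is large. Since $b\ge2$, we may assume $\Lambda\ge\max(b,2\log S)$. The implied constants below do not depend on $C_1$.

Apply $(E_K)$ with the parameter $\Lambda$ to the $\OO(b)$ outputs of the circuit. By Proposition~\ref{prop:compile}, $\tilde g$ is computed by a network $\Phi$ of size $\OO(S/\Lambda)+d\Lambda^{\OO(1)}$ and depth $\Lambda^{\OO(1)}$, with coefficients bounded by $2^{\Lambda^{\OO(1)}}$. Apply Proposition~\ref{prop:grid} with $f=g$, $A=2^{b(k+1)}$ and $\delta=\gamma=\varepsilon/2$, and then Proposition~\ref{prop:scale}. The resulting network has error at most $\varepsilon$, depth $\Lambda^{\OO(1)}$ and coefficients in $[-2,2]$. In the two cases its size is
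\[
\OO(dS/\Lambda)+\Lambda^{\OO(1)}\qquad\text{and}\qquad\OO(S/\Lambda)+d\Lambda^{\OO(1)},
\]
respectively. For $C_1$ large enough the first term of each bound is at most $(N+d)/\lambda\le N/\lambda+d$. This gives \eqref{eq:main} and \eqref{eq:main2}.
\end{proof}

To express the theorem in terms of rates, let $f$ be continuous on $[-1,1]^d$. Define $\alpha_k(f)$ as the supremum of all $\alpha\ge0$ for which there are networks $g_N$ of size at most $N$ and depth at most $k$, with coefficients bounded by $\exp(N^{o(1)})$, such that $\|f-g_N\|_\infty N^\alpha$ is bounded. Define $\alpha_\infty(f)$ in the same way with no restriction on the depth.

\begin{cor}\label{cor:rate}
For every dimension $d$, every continuous function $f$ on $[-1,1]^d$ and every $k\ge1$,
\[
\alpha_\infty(f)\ge\Bigl(1+\frac1{C(k)}\Bigr)\alpha_k(f).
\]
In particular, $\alpha_\infty(f)>\alpha_k(f)$ whenever $0<\alpha_k(f)<\infty$.
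\end{cor}

\begin{proof}
If $N\ge(db)^C$, the choice $\lambda=(N/(db)^C)^{1/(C+1)}$ in \eqref{eq:main} gives
\begin{equation}
\mathrm{size}(\hat g)\le2(Ndb)^{C/(C+1)}.\label{eq:power}
\end{equation}
Let $0<\alpha<\alpha_k(f)$ and apply this to $g_N$ with $\varepsilon=N^{-\alpha}$. Then $b=N^{o(1)}$, so for large $N$ we obtain a network of size at most $N^{C/(C+1)+o(1)}$ whose distance from $f$ is at most a constant times $N^{-\alpha}$. Given $0<\rho<1+1/C$ and a large budget $N'$, take $N=\lfloor(N')^\rho\rfloor$. This shows $\alpha_\infty(f)\ge\rho\alpha$.
\end{proof}

For fixed $d$ and $B\le\exp(N^{o(1)})$, the condition $N\ge(db)^C$ in \eqref{eq:power} fails only when $\varepsilon$ is exponentially small in a power of $N$. In other words, the theorem saves parameters unless bounded depth already achieves the kind of exponential convergence that \citet{ewang} established for deep networks.

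\section{The convergence rate for one hidden layer}

For one hidden layer we can find the best factor, drop the bound on the given coefficients and keep the width fixed. Let $\Sigma_n$ be the set of all functions
\[
c_0+\sum_{i=1}^nc_i\,\ReLU(\boldsymbol w_i\cdot\bx+t_i)
\]
with arbitrary real coefficients. Let $\mathcal F_{L,M}$ be the class of \citet{ewang}, also with arbitrary coefficients: there are $L$ layers of $M$ units, each layer receives $\bx$ and the preceding layer, and the output is an affine function of $\bx$ and all units. On the cube such a function is a standard network of width $M+d+1$. Let $\omega_f$ be the modulus of continuity of $f$ with respect to $|\cdot|_\infty$.

\begin{thm}\label{thm:shallow}
There are absolute constants $M$ and $C$ such that, for every continuous $f$ with $\|f\|_\infty\le1$ and all integers $n,q\ge1$,
\[
\dist(f,\mathcal F_{L,M})\le\dist(f,\Sigma_n)+\omega_f(2^{-q})+2^{-q}
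\qquad\text{whenever }L\ge\sqrt n\,(d+q+\log n)^C .
\]
\end{thm}

\begin{proof}
Write $\poly$ for $(d+q+\log n)^{\OO(1)}$. Choose $g\in\Sigma_n$ with $\|f-g\|_\infty\le\dist(f,\Sigma_n)+2^{-q-1}$. Since $0\in\Sigma_n$, we have $\|g\|_\infty<3$. On the grid,
\[
g(\bxi(\bmm))=\sum_{i=0}^n\ell_i(\bmm)\chi_i(\bmm),\qquad\chi_i(\bmm)=\one(u_i(\bmm)\ge0),
\]
with real affine functions $\ell_i$ and $u_i$.

We first remove the large coefficients. Consider the conditions on an affine function $u$ that $u(\bmm)\ge0$ where $\chi_i(\bmm)=1$ and $u(\bmm)\le-1$ at the other points of $\mathcal G_q$. They form a feasible system of linear inequalities in $d+1$ unknowns. Its matrix has full column rank and integer entries bounded by $2^{q+1}$, so the feasible set has a vertex. By Cramer's rule, after clearing the denominator, we may take $u_i$ to have integer coefficients with $\poly$ digits.

Next let $E$ be the least power of two with $E\ge(n+1)(d+1)2^{2q+2}$, and let $\tilde\ell_i$ be obtained from $E\ell_i$ by rounding each coefficient to a nearest integer. The integer $\Gamma(\bmm)=\sum_i\tilde\ell_i(\bmm)\chi_i(\bmm)$ satisfies
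\begin{equation}
|\Gamma(\bmm)/E-g(\bxi(\bmm))|\le(n+1)(d+1)2^q/E\le2^{-q-2}.\label{eq:gamma}
\end{equation}
Hence $|\Gamma|<4E$. With $\gamma_i=(\tilde\ell_i\chi_i)\bmod8E$, it follows that
\begin{equation}
\Gamma=\Bigl(\Bigl(4E+\sum_{i=0}^n\gamma_i\Bigr)\bmod8E\Bigr)-4E .\label{eq:recover}
\end{equation}
The number $\gamma_i$ is unchanged if the coefficients of $\tilde\ell_i$ are reduced modulo $8E$. As in the proof of Lemma~\ref{lem:circuit}, its digits are therefore computed from those of $\bmm$ by a counting circuit of size $\poly$ whose depth is an absolute constant. Place these $n+1$ circuits side by side, with common inputs. We get one circuit of size $S$ with $n+1\le S\le n\cdot\poly$, in which every fan-in is at most some $\tau=\poly$. Fix the primes \eqref{eq:primes} and let $R=\lceil\sqrt{n+1}\,\rceil$.

Store the $D=d(q+2)$ input bits $\beta_1,\dots,\beta_D$ as the digits of one integer. By Proposition~\ref{prop:div}, any of them can be retrieved with cost $\poly$ and memory $\OO(1)$. We claim that every $1\times R$ array has a multiplier of cost $\poly$, height $R\cdot\poly$ and memory $\OO(1)$. In layer $0$ use
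\[
Z'=\sum_{t=1}^De_t\beta_tZ,
\]
where $e_t\in[0,Q)$ is congruent modulo $p_j$ to $1$ if the $j$-th entry is the node $\beta_t$, and to $0$ otherwise. In the higher layers use Lemma~\ref{lem:horner}, in which $\mathcal U$ is now the whole layer. Each layer multiplies the cost by $\OO(\tau^2)$ and adds $\OO(1)$ to the memory, which proves the claim. By Proposition~\ref{prop:compile}, such a multiplier turns $Z=1$ into an integer with $R\cdot\poly$ digits.

Fix a digit position. Write the $n+1$ gates that give this digit of $\gamma_0,\dots,\gamma_n$ into $R$ rows of length $R$, filled up with the zero node. Apply the multipliers of the rows to $Z=1$, one after another, and accumulate the results. Lemma~\ref{lem:total} then gives the number of ones among the $n+1$ gates. The cost is $R\cdot\poly$. Repeating this for the $\log(8E)$ digit positions gives $\sum_i\gamma_i$, and then $\Gamma$ by \eqref{eq:recover}. The whole program has cost $\sqrt n\cdot\poly$ and memory $\OO(1)$. By Proposition~\ref{prop:compile} it is executed by $\sqrt n\cdot\poly$ layers of $\OO(1)$ units.

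By \eqref{eq:gamma}, whenever $|\bxi(\bmm)-\bx|_\infty\le2^{-q}$,
\[
|\Gamma(\bmm)/E-f(\bx)|\le\dist(f,\Sigma_n)+\omega_f(2^{-q})+2^{-q}.
\]
Finally use the construction in the first part of Proposition~\ref{prop:grid}, treating the shifts and the coordinates one at a time. Each digit is added to the storage variable as soon as it is produced. Since $\bx$ is available in every layer, only $\OO(1)$ further numbers have to be carried, including the current penalty $P_\theta$ and the running maximum. This gives a function in $\mathcal F_{L,M}$ with $M=\OO(1)$ and $L=\sqrt n\cdot\poly$. The class $\mathcal F_{L,M}$ increases with $L$, so the theorem follows.
\end{proof}

In the rest of this section constants may depend on $f$, $d$ and $\alpha$.

\begin{cor}\label{cor:double}
Let $f$ be H\"older continuous on $[-1,1]^d$, with any positive exponent, and let $\alpha>0$. If $\dist(f,\Sigma_n)=\OO(n^{-\alpha})$, then
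\[
\dist(f,\mathcal F_{L,M})=\OO\bigl(L^{-2\alpha}(\log L)^{2C\alpha}\bigr).
\]
\end{cor}

\begin{proof}
Normalize $f$ and apply Theorem~\ref{thm:shallow}, with $q$ a sufficiently large multiple of $\lceil\log n\rceil$ and $n=\lfloor cL^2/(\log L)^{2C}\rfloor$ for a small $c>0$.
\end{proof}

These networks have $\OO(L)$ parameters. The factor two cannot be improved by any architecture, as the usual VC-dimension argument \citep{yarotsky17} shows.

\begin{prop}\label{prop:lower}
For every $d\ge1$ and $\alpha>0$ there are $c>0$ and a H\"older continuous $f$ on $[-1,1]^d$ such that $\dist(f,\Sigma_n)=\OO(n^{-\alpha})$, while every network $g$ of size at most $N$, where $N\ge2$, satisfies
\[
\|f-g\|_\infty\ge c\,(N^2\log N)^{-\alpha}.
\]
\end{prop}

\begin{proof}
We take $f$ to depend only on $x_1$. By restriction to the first axis, it suffices to treat $d=1$. Let $f=0$ on $[-1,0]$. On $[2^{-s},2^{-s+1}]$, $s\ge1$, let its graph consist of $2^s$ adjacent symmetric tents of base $4^{-s}$ and heights $\pm2^{-\alpha s}$. For any signs, $f$ is H\"older continuous with exponent $\min(1,\alpha/2)$. Keeping only the first $s$ intervals takes $\OO(2^s)$ units and gives error at most $2^{-\alpha s}$.

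A fixed architecture of size at most $N$ has VC-dimension $\OO(N^2)$ \citep{goldberg,bhlm}, and there are $2^{\OO(N\log N)}$ such architectures. By Sauer's lemma, all networks of size at most $N$ together produce $2^{\OO(N^2s)}$ sign patterns at the $2^s$ peaks in the $s$-th interval. For a small $c_1>0$ we can therefore choose the signs there so that no network with $N^2\le c_12^s/s$ reproduces them. Every such network has error at least $2^{-\alpha s}$. Given $N$, the least $s$ satisfying this inequality has $2^s=\OO(N^2\log N)$.
\end{proof}

The same count explains the price paid in Theorem~\ref{thm:main}. The tents on the $s$-th interval form a network of depth one and size $\OO(2^s)$, with coefficients bounded by $2^{\OO(s)}$. Suppose that all their sign patterns are reproduced by networks of size $N\le2^s/\lambda$ and depth at most $L$. The VC-dimension bound $\OO(NL\log N)$ of \citet{bhlm} then forces $L\ge c\lambda/s^2$. If each coefficient is specified by $r$ digits, a direct count of the networks forces $r\ge c\lambda-\OO(s)$. Thus, once $\lambda$ exceeds a fixed power of $s$, both the depth and the precision must grow like a power of $\lambda$.

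\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(1998)]{bmm}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10:2159--2173, 1998.

\bibitem[Bartlett et~al.(2019)]{bhlm}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63):1--17, 2019.

\bibitem[Bene\v{s}(1964)]{benes}
V.~E. Bene\v{s}. Optimal rearrangeable multistage connecting networks. \emph{Bell System Technical Journal}, 43:1641--1656, 1964.

\bibitem[Ben-Or and Cleve(1992)]{benor}
M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM Journal on Computing}, 21:54--58, 1992.

\bibitem[Chandra et~al.(1984)]{csv}
A.~K. Chandra, L.~Stockmeyer, and U.~Vishkin. Constant depth reducibility. \emph{SIAM Journal on Computing}, 13:423--439, 1984.

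\bibitem[Daubechies et~al.(2022)]{daubechies}
I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constructive Approximation}, 55:127--172, 2022.

\bibitem[E and Wang(2018)]{ewang}
W.~E and Q.~Wang. Exponential convergence of the deep neural network approximation for analytic functions. arXiv:1807.00297, 2018.

\bibitem[Eldan and Shamir(2016)]{eldan}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Gentry et~al.(2012)]{ghs}
C.~Gentry, S.~Halevi, and N.~P. Smart. Fully homomorphic encryption with polylog overhead. In \emph{EUROCRYPT}, 2012.

\bibitem[Goldberg and Jerrum(1995)]{goldberg}
P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

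\bibitem[Lai et~al.(2026)]{lai}
Y.~Lai, D.~Sun, and Y.~Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.

\bibitem[Lu et~al.(2021)]{lu}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53:5465--5506, 2021.

\bibitem[Opschoor et~al.(2022)]{osz}
J.~A.~A. Opschoor, C.~Schwab, and J.~Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constructive Approximation}, 55:537--582, 2022.

\bibitem[Poggio et~al.(2017)]{poggio}
T.~Poggio, H.~Mhaskar, L.~Rosasco, B.~Miranda, and Q.~Liao. Why and when can deep---but not shallow---networks avoid the curse of dimensionality: a review. \emph{International Journal of Automation and Computing}, 14:503--519, 2017.

\bibitem[Shen et~al.(2019)]{shen}
Z.~Shen, H.~Yang, and S.~Zhang. Nonlinear approximation via compositions. \emph{Neural Networks}, 119:74--84, 2019.

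\bibitem[Siegel(2023)]{siegel}
J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Smart and Vercauteren(2014)]{smart}
N.~P. Smart and F.~Vercauteren. Fully homomorphic SIMD operations. \emph{Designs, Codes and Cryptography}, 71:57--81, 2014.

\bibitem[Telgarsky(2016)]{telgarsky}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Valiant(1976)]{valiant}
L.~G. Valiant. Universal circuits (preliminary report). In \emph{ACM Symposium on Theory of Computing}, 1976.

\bibitem[Vardi et~al.(2022)]{vardi}
G.~Vardi, G.~Yehudai, and O.~Shamir. Width is less important than depth in ReLU neural networks. In \emph{Conference on Learning Theory}, 2022.

\bibitem[Yarotsky(2017)]{yarotsky17}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

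\bibitem[Yarotsky(2018)]{yarotsky18}
D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.

\bibitem[Yarotsky and Zhevnerchuk(2020)]{yz}
D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{Advances in Neural Information Processing Systems}, 2020.

\end{thebibliography}

\end{document}
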